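# Plug-In Classification of High-Dimensional Diffusion Processes Using Neural Networks: Minimax Rates, and Fast Rates without a Margin Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Fan and Liu (2026) bound the excess risk of a neural network plug-in classifier for diffusion paths by $\sqrt\Delta+\phi_N^{1/2-\varepsilon}$, up to logarithms. Here $\Delta$ is the time step and $\phi_N$ is the squared-error rate for compositional functions. The constant in their proof can be exponential in the dimension $d$ and the horizon $T$. We prove bounds whose constants do not depend on $d$, $T$ or the number of classes $K$. Put $\nu=NT/K$ and $r=dT(\phi_\nu+\Delta)$. Up to logarithms, the same classifier has excess risk at most $\sqrt r$ at the uniform prior and at most $r$ on average over all priors. The squared rate therefore holds outside a small set of priors, with no margin or separation condition. Training one more network per coordinate replaces $d$ by an effective number of class-dependent coordinates, so that $d$ may be exponentially large. For two classes with identity diffusion matrix whose drifts differ in $D$ unknown coordinates, we show that the minimax value of $r$ is $1\wedge DT(\phi_\nu+\nu^{-1}\log d)$, up to a factor $\log^3\nu$.

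## 1 Introduction

We consider the supervised classification of paths of the $\mathbb R^d$-valued diffusion
$$
dX_t=b_Y(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad t\in[0,T].\tag{1}
$$
The label $Y$ takes values in $\mathcal Y=\{1,\dots,K\}$, $K\ge2$. The label, the initial value $X_0$ and the Brownian motion $B$ are independent. The coefficient $\sigma$ is known and the drifts $b_1,\dots,b_K$ are not. We write $P_k$ for the law of $X$ given $Y=k$.

The training set contains $N$ independent paths, $n=N/K$ from each class. They are recorded at the times $m\Delta$, $0\le m\le M$, where $\Delta=T/M$. Each class is thus observed for a total time
$$\nu=nT.$$
The label of a new path has a known prior $\mathfrak p=(\mathfrak p_1,\dots,\mathfrak p_K)$ with positive entries. A classifier $g$ has risk $\mathcal R_{\mathfrak p}(g)=\sum_k\mathfrak p_kP_k(g\ne k)$. The goal is a data-driven classifier $\widehat g$ of discretely observed paths with small excess risk
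$$
\operatorname{Ex}_{\mathfrak p}(\widehat g)=\mathbb E\,\mathcal R_{\mathfrak p}(\widehat g)-\inf_g\mathcal R_{\mathfrak p}(g).
$$
The expectation is over the training set, and the infimum is over all classifiers of the continuous path.

### 1.1 Literature Review and Motivation

Early work on this problem includes Cadre (2013), Denis, Dion-Blanc and Martinez (2020) and Gadat, Gerchinovitz and Marteau (2020). Nonparametric rates in dimension one are given by Denis, Dion-Blanc, Ella-Mintsa and Tran (2024) and Ella-Mintsa (2025). The closest work is Zhao, Fan and Liu (2026), who treat any fixed $d$ with the network estimator of Zhao, Liu and Hoffmann (2025). For $\Delta\lesssim\phi_N\log^3N$, their Theorem 2.7 states that
$$
\operatorname{Ex}_{\mathfrak p}(\widehat g)\le C_\varepsilon\big(\sqrt\Delta+\phi_N^{1/2-\varepsilon}\log^{3/2-\varepsilon}N\big),\qquad 0<\varepsilon\le\tfrac14.\tag{2}
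$$
They name two limitations: the constant grows with $d$, and it diverges as $\varepsilon\to0$. Their proof transfers the error of each drift estimator to the other classes by a change of measure. When the $d$ coordinates of the drifts have order one, this costs a factor $\exp(c\,dT/\varepsilon)$. A loss of $\varepsilon$ also appears for particle systems in Denis, Dion-Blanc and Liu (2026).

Rates of quadratic order in the estimation error are known in scalar models. Gadat et al. (2020) treat white noise, Ella-Mintsa (2026) treats compactly supported drifts, and Meng and Reiß (2026) treat Ornstein–Uhlenbeck paths. These results verify a margin condition, as in Audibert and Tsybakov (2007), under a separation assumption. Meng and Reiß also show that the linear margin condition can fail for distinct drifts.

For high-dimensional vectors, Fan and Fan (2008) showed how noise from uninformative features accumulates in a plug-in rule, and how two-sample tests remove it. Denis, Dion-Blanc, Lacoste and Sansonnet (2024) use support recovery to classify Hawkes processes. We know of no corresponding minimax result for nonparametric diffusions.

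### 1.2 Contribution and Organization of this Paper

1. Proposition 2.2 bounds the excess risk, averaged over the prior, by a squared Hellinger distance between posteriors. The constant is the same for every $K$.
2. Theorem 2.3 bounds this distance by truncated drift errors, each measured under its own class. No error is transferred between classes.
3. Theorem 2.5(a) concerns the classifier of Zhao, Fan and Liu. It gives (2) with $\varepsilon=0$ and replaces the exponential constant by $\sqrt{dT}$, up to logarithms. It also gives the square of this bound for most priors. Corollary 2.6 is a version for almost every fixed prior.
4. Theorem 2.5(b) shows that a pooling step replaces $d$ by an effective dimension, which need not be known.
5. Theorem 2.7 shows that, for two classes, both rates are optimal up to $\log^3\nu$. This holds jointly in $N$, $T$, $d$ and the number of informative coordinates.

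Several ingredients are adapted from earlier work. For two classes, it is classical that integrating regrets over costs or priors gives a Bregman divergence (Schervish, 1989; Reid and Williamson, 2011). Our stopping argument is of the kind used for Hellinger processes (Jacod and Shiryaev, 2003, Chapter V). The decomposition of the least squares loss follows Oga and Koike (2024) and Zhao, Liu and Hoffmann (2025). Pooling is a nonparametric analogue of the screening of Fan and Fan (2008). The lower bounds use the methods of Assouad and Fano (Tsybakov, 2009).

Section 2 defines the classifiers and states the results. Section 3 gives two examples and Section 4 concludes. The proofs are in Appendix A.

### 1.3 Notation

We write $|\cdot|$, $|\cdot|_\infty$ and $|\cdot|_{\rm op}$ for the Euclidean, maximum and operator norms, and $\|\cdot\|_{\sup}$ for the supremum norm. The $i$-th coordinate of $b_k$ is $b_k^i$, and $a=\sigma\sigma^\top$. For $S\subset\{1,\dots,d\}$, $\mathbb R^S$ is the space of vectors vanishing outside $S$, and $z_S$ is the projection of $z$ onto it.

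Expectation under $P_k$ is $E_k$, and $\mu=K^{-1}\sum_kP_k$. The uniform probability measure on the simplex of priors is $d\mathfrak p$. For probability vectors, $h^2(z,z')=\sum_k(\sqrt{z_k}-\sqrt{z'_k})^2$, which is at most $2$. Ties in an argmax go to the smallest index.

The constant $\mathfrak C$ may change from line to line. It depends only on the parameters $\Lambda,c_1,q,d_1,\dots,d_{q+1},\mathbf t,\boldsymbol\beta,\widetilde K$ introduced below. **It does not depend on $d$, $K$, $T$, $N$, $\Delta$, the prior or the law of $X_0$.**

## 2 Construction and Convergence Analysis of the Plug-In Classifiers

The following assumption is in force throughout.

**Assumption 2.1.** We have $\nu\ge3$ and $\Delta\le1$. There is $\Lambda\ge1$ such that $T\ge1/\Lambda$ and, for all $x,y\in\mathbb R^d$ and $k\in\mathcal Y$:

(a) $|b_k(x)|_\infty\le\Lambda$ and $|b_k(x)-b_k(y)|_\infty\le\Lambda|x-y|_\infty$;

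(b) $\sigma(x)$ is invertible, $|\sigma(x)|_{\rm op}\vee|\sigma(x)^{-1}|_{\rm op}\le\Lambda$, and $|\sigma(x)-\sigma(y)|_{\rm op}\le\Lambda|x-y|_\infty$.

We assume no ergodicity and no moment or density condition on $X_0$.

### 2.1 Bayes classifier

Set
$$\theta_k=\sigma^{-1}(X_t)(b_k-b_1)(X_t),\qquad W_t=\int_0^t\sigma^{-1}(X_u)\big(dX_u-b_1(X_u)\,du\big).$$
Under $P_k$, the process $W-\int_0^\cdot\theta_k\,dt$ is a Brownian motion. Since $\theta_k$ is bounded, Girsanov's theorem shows that the laws $P_k$ are equivalent, with
$$
Z_k:=\frac{dP_k}{dP_1}=\exp\Big(\int_0^T\theta_k\cdot dW-\frac12\int_0^T|\theta_k|^2dt\Big).
$$
Let $\pi_k=Z_k/\sum_jZ_j$ be the posterior under the uniform prior, so that $dP_k=K\pi_k\,d\mu$. The Bayes classifier at the prior $\mathfrak p$ is $\arg\max_k\mathfrak p_k\pi_k$, as in Proposition 2.4 of Zhao, Fan and Liu (2026). Moreover,
$$
\operatorname{Ex}_{\mathfrak p}(\widehat g)=K\,\mathbb E\int\big(\max_k\mathfrak p_k\pi_k-\mathfrak p_{\widehat g}\pi_{\widehat g}\big)\,d\mu.\tag{3}
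$$

**Proposition 2.2.** *Let $\widehat\pi$ be an estimator of $\pi$ that does not depend on $\mathfrak p$ and whose values are probability vectors with positive entries. Put*
$$\widehat g_{\mathfrak p}=\arg\max_k\mathfrak p_k\widehat\pi_k,\qquad\mathcal H=\mathbb E\int h^2(\pi,\widehat\pi)\,d\mu.$$
*Then*
$$
\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\le2K|\mathfrak p|_\infty\sqrt{\mathcal H}\quad\text{for every }\mathfrak p,\qquad\int\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\,d\mathfrak p\le40\,\mathcal H.
$$

The factor $K|\mathfrak p|_\infty$ equals $1$ at the uniform prior.

### 2.2 Construction of the NN-based plug-in classifiers

**Step 1: Discretized scores.** Given drift estimators $\widehat b_k$, we use the scores of Zhao, Fan and Liu:
$$
\widehat F_k=\sum_{m=0}^{M-1}(a^{-1}\widehat b_k)(X_{m\Delta})\cdot(X_{(m+1)\Delta}-X_{m\Delta})-\frac\Delta2\sum_{m=0}^{M-1}\big|(\sigma^{-1}\widehat b_k)(X_{m\Delta})\big|^2.
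$$
We set $\widehat\pi_k=e^{\widehat F_k}/\sum_je^{\widehat F_j}$ and define $\widehat g_{\mathfrak p}$ and $\mathcal H$ as in Proposition 2.2.

**Step 2: Drift estimation.** Fix a Borel set $\mathcal K\subset\mathbb R^d$ and a Borel map $\chi:\mathcal K\to[0,1]^d$. Taking $\mathcal K=[0,1]^d$ and $\chi(x)=x$ gives the compactly supported setting. Taking $\mathcal K=\mathbb R^d$ and $\chi(x)=x\bmod1$ gives periodic drifts.

Let $\mathcal F$ be the class of functions $(f\circ\chi)\mathbf 1_{\mathcal K}$, where $f$ is a real-valued ReLU network in the sense of Schmidt-Hieber (2020) such that:

- it has $L$ hidden layers, of widths $p_1,\dots,p_L$;
- its weights and shifts lie in $[-1,1]$, and at most $s$ of them are nonzero;
- $|f|\le F$ on $[0,1]^d$;
- its first weight matrix has at most $J$ nonzero columns.

The last condition says that $f$ reads at most $J$ inputs. It is void when $J=d$.

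Let $X^{k,1},\dots,X^{k,n}$ be the training paths of class $k$. For each coordinate $i$, define
$$
\mathcal Q_k^i(f)=\frac1{nM}\sum_{l=1}^n\sum_{m=0}^{M-1}\bigg(\frac{\big(X^{k,l}_{(m+1)\Delta}-X^{k,l}_{m\Delta}\big)^i}{\Delta}-f(X^{k,l}_{m\Delta})\bigg)^2,\qquad\mathcal Q_0^i=\frac1K\sum_{k=1}^K\mathcal Q_k^i.
$$
For $0\le k\le K$, let $\widehat f_k^i\in\mathcal F$ be a trained network, with optimization error
$$\Psi_k^i=\mathcal Q_k^i(\widehat f_k^i)-\inf_{f\in\mathcal F}\mathcal Q_k^i(f).$$
The *unpooled classifier* uses $\widehat b_k^i=\widehat f_k^i$. In the compactly supported setting with $J=d$, it is the classifier in (2).

**Step 3: Pooling.** The gain from fitting coordinate $i$ class by class is
$$
G_i=\mathcal Q_0^i(\widehat f_0^i)-\frac1K\sum_{k=1}^K\mathcal Q_k^i(\widehat f_k^i).
$$
The *pooled classifier* with threshold $\lambda>0$ uses $\widehat b_k^i=\widehat f_0^i$ for all $k$ if $G_i\le\lambda$, and $\widehat b_k^i=\widehat f_k^i$ otherwise.

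### 2.3 Main Theorems

For each coordinate $i$, define the spread between classes and the truncated estimation error:
$$
\delta_i=\max_k\|b_k^i-b_1^i\|_{\sup},\qquad
\mathcal E_i=\frac1K\sum_{k=1}^K\mathbb E\,E_k\Big[1\wedge\Delta\sum_{m=0}^{M-1}(\widehat b_k^i-b_k^i)^2(X_{m\Delta})\Big].
$$
For a set $S$ of coordinates, let
$$
\overline S=\{l:\ (a^{-1})_{il}(x)\ne0\text{ for some }i\in S,\ x\in\mathbb R^d\}.
$$
This set contains $S$, and it equals $S$ when $a$ is diagonal.

**Theorem 2.3.** *Let $\widehat b_k$ be any estimators with $|\widehat b_k|_\infty\le F$. For every $S\subset\{1,\dots,d\}$,*
$$
\begin{aligned}
\mathcal H\le{}&C_{\Lambda,F}\Big(\sum_{i\in\overline S}\mathcal E_i+|\overline S|\,T\Delta\log(2d)\log(2K)+T\sum_{i\notin S}\delta_i^2\Big)\\
&+2\,\mathbb P\big(\widehat b_k^i\ne\widehat b_1^i\text{ for some }k\in\mathcal Y,\ i\notin S\big),
\end{aligned}
$$
*where $C_{\Lambda,F}$ depends only on $\Lambda$ and $F$.*

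We now specialize to networks. Let $\mathcal G=\mathcal G(q,\mathbf d,\mathbf t,\boldsymbol\beta,\widetilde K)$ be the class of Schmidt-Hieber (2020), with $d_0=d$ and $d_{q+1}=1$. It consists of the maps $g_q\circ\dots\circ g_0$ on $[0,1]^d$. Each $g_j$ sends a cube of $\mathbb R^{d_j}$ to a cube of $\mathbb R^{d_{j+1}}$, with endpoints bounded by $\widetilde K$. Each component of $g_j$ depends on at most $t_j$ variables and has $\beta_j$-Hölder norm at most $\widetilde K$. Put
$$
\beta_j^*=\beta_j\prod_{l>j}(\beta_l\wedge1),\qquad\phi_\nu=\max_{0\le j\le q}\nu^{-2\beta_j^*/(2\beta_j^*+t_j)}.
$$

**Assumption 2.4.** Let $c_0$ be the constant of Lemma A.2, and let $c_1\ge c_0$.

(a) Every $b_k^i$ has the form $(f\circ\chi)\mathbf 1_{\mathcal K}$ with $f\in\mathcal G$.

(b) The network class satisfies $\widetilde K\vee1\le F\le c_1$, $J\ge d\wedge d_1t_0$, and
$$
c_0\log\nu\le L\le c_1\log\nu,\qquad\min_lp_l\ge c_0\nu\phi_\nu,\qquad c_0\nu\phi_\nu L\le s\le c_1\nu\phi_\nu L.
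$$

The error per coordinate and per unit of time is
$$
w=\phi_\nu\log^3\nu+\frac{(J\wedge s)\log(2d)}\nu+\Delta\log(2d)\log(2K).
$$
With $S_\nu=\{i:\delta_i^2>\phi_\nu\}$, the effective dimension is
$$
d_*=1\vee\Big(|\overline{S_\nu}|+\sum_{i\notin S_\nu}\frac{\delta_i^2}{\phi_\nu}\Big).
$$
Always $d_*\le2d$. For diagonal $a$, we have $d_*=1\vee\sum_i\min(1,\delta_i^2/\phi_\nu)$. In that case $d_*\le D$ whenever the drifts differ in at most $D\ge1$ coordinates.

**Theorem 2.5.** *Suppose that Assumptions 2.1 and 2.4 hold and that $\mathbb E\Psi_k^i\le c_1w$ for all $i$ and all $k\in\mathcal Y$. There is a constant $\mathfrak C_0\ge1$, with the same dependence as $\mathfrak C$, for which the following is true. Consider either of two cases.*

*(a) The classifier is unpooled, and $r=dTw$.*

*(b) The classifier is pooled with $\lambda\ge\mathfrak C_0(w+\Delta\log\nu)$, we have $\max_i\Psi_0^i\le c_1w$ almost surely, and $r=d_*T\lambda$.*

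*Then*
$$
\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\le\mathfrak C\,K|\mathfrak p|_\infty\sqrt r\quad\text{for every }\mathfrak p,\qquad\int\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\,d\mathfrak p\le\mathfrak C\,r.\tag{4}
$$
*In particular, for each $\gamma\in(0,1)$, we have $\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\le\mathfrak Cr/\gamma$ outside a set of priors of measure at most $\gamma$.*

To compare with (2), we fix the model. We read the hypotheses of (2) as its proof does: the drifts are supported on the estimation cube, and the networks are large enough for the approximation theorem. These hypotheses then imply those of case (a) for large $N$.

**Corollary 2.6.** *Fix $d,K,T,\sigma$, the drifts and the law of $X_0$, and let $\Delta\lesssim\phi_N\log^3N$. In case (a) of Theorem 2.5,*
$$
\sup_{\mathfrak p}\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})=O\big(\phi_N^{1/2}\log^{3/2}N\big),\qquad\int\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\,d\mathfrak p=O(\phi_N\log^3N).
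$$
*Along $N=K2^j$, almost every prior satisfies $\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})=o(\phi_N\log^5N)$.*

For the lower bound, take $K=2$, $\sigma=I_d$, $T\ge1$, $X_0$ uniform on $[0,1]^d$, and periodic drifts. Suppose that $\widetilde K\ge2$, that all $\beta_j\ge1$, and that $t_j\le\min(d_1,\dots,d_j)$ for $1\le j\le q$. Let $\mathcal B(D)$ be the set of pairs $(b_1,b_2)$ that satisfy Assumptions 2.1(a) and 2.4(a) and differ in at most $D$ coordinates.

**Theorem 2.7.** *Let $d\ge2+\max_jt_j$ and $3\le D\le d$, and put*
$$
r^*=1\wedge DT\Big(\phi_\nu+\frac{\log d}\nu\Big).
$$
*There is $c>0$, depending only on $\mathbf t$ and $\boldsymbol\beta$, such that the following statements hold for all classifiers, even with continuously observed paths.*

*(a) At the uniform prior, $\sup_{\mathcal B(D)}\operatorname{Ex}_{\mathfrak p}(\widehat g)\ge c\sqrt{r^*}$.*

*(b) There is a finite subset of $\mathcal B(D)$ over which the mean of $\operatorname{Ex}_{\mathfrak p}(\widehat g)$ is at least $c\,r^*$, for every $\widehat g$ and every $\mathfrak p_1\in[\frac14,\frac34]$. Hence every measurable family $(\widehat g_{\mathfrak p})$ satisfies*
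$$\sup_{\mathcal B(D)}\int\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})\,d\mathfrak p\ge\frac c2\,r^*.$$

**Remark 2.8 (Optimality).** In this setting, take $J=d\wedge d_1t_0$, $\Delta\le1/\nu$ and the smallest permitted $\lambda$. Theorem 2.5(b) then gives
$$r\le\mathfrak C\,DT\Big(\phi_\nu\log^3\nu+\frac{\log d}\nu\Big)\quad\text{on }\mathcal B(D).$$
Since excess risks are at most $1$, the two bounds in (4) are minimax up to $\log^{3/2}\nu$ and $\log^3\nu$ respectively. No logarithm of $d$ is lost, and the classifier does not use $D$. Theorem 2.7(a) also shows that the fast rate cannot hold uniformly over the drifts at every prior.

## 3 Examples

Both examples are direct applications of Theorem 2.5. We report no simulations.

### 3.1 Example 1: A chain with correlated noise

Let $b_k^i$ be a periodic function of $(x_{i-1},x_i,x_{i+1})$, with indices modulo $d$, lying in a fixed $\beta$-Hölder ball with $\beta\ge1$. Let $a_{il}=2^{-|i-l|}$. The spectrum of $a$ lies in $[1/3,3]$, and $a^{-1}$ is tridiagonal. If two classes differ at $D$ unknown sites, then $d_*\le3D$.

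For $T=1$, $J=3$ and $\Delta\le1/n$, the pooled classifier with the smallest permitted threshold satisfies (4) with
$$r\le\mathfrak C\,D\Big(n^{-2\beta/(2\beta+3)}\log^3n+\frac{\log d}n\Big).$$
The chain can have $\exp(n^{3/(2\beta+3)})$ sites without changing the rate, although the drift is unknown at every site.

### 3.2 Example 2: A scalar model with periodic drifts

Denis, Dion-Blanc, Ella-Mintsa and Tran (2024) and Zhao, Fan and Liu (2026) simulate drifts proportional to $\frac14+\frac34\cos^2x$, with $\sigma(x)=0.1+0.9/\sqrt{1+x^2}$. These drifts are not compactly supported. They satisfy Assumption 2.4(a) for every fixed $\beta\ge1$ when $\chi$ reduces $x$ modulo the period and rescales it to $[0,1]$. For fixed $K$ and $T$, the unpooled classifier has prior-averaged excess risk $O(N^{-2\beta/(2\beta+1)}\log^3N+\Delta)$.

## 4 Conclusion

Neither the loss $\varepsilon$ nor the exponential constant in (2) is needed, and for most priors the same classifier converges at the squared rate. After pooling, the ambient dimension costs only a logarithm when few coordinates are informative and $a^{-1}$ is sparse. That logarithm is necessary.

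**Limitation.** The exceptional set of priors depends on the drifts and may contain the uniform prior. Our results therefore do not replace margin-based results at one prescribed prior. If $a^{-1}$ is dense, $d_*$ can have order $d$. The architecture and the threshold depend on the smoothness class, and small optimization errors are assumed, as in (2). The lower bound leaves a factor $\log^3\nu$, and we do not claim optimality in $K$ or $\Delta$.

## Appendix A Detailed proofs

Time integrals are over $[0,T]$. We write $\eta=\eta(t)$ for the last grid time not exceeding $t$, and
$$\xi_t=|X_t-X_\eta|_\infty,\qquad\Omega=\int\xi_t^2\,dt.$$

### A.1 Proof of Proposition 2.2

Fix the data and the new path, and put $e_k=|\pi_k-\widehat\pi_k|$. For weights $v\in(0,\infty)^K$, let $k^*$ maximize $v_k\pi_k$ and let $\widehat k$ maximize $v_k\widehat\pi_k$. The regret satisfies
$$
\varrho(v):=v_{k^*}\pi_{k^*}-v_{\widehat k}\pi_{\widehat k}\le(v_{k^*}e_{k^*}+v_{\widehat k}e_{\widehat k})\mathbf 1\{k^*\ne\widehat k\}.\tag{5}
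$$
By Cauchy–Schwarz, $\varrho(\mathfrak p)\le|\mathfrak p|_\infty\sum_ke_k\le2|\mathfrak p|_\infty h(\pi,\widehat\pi)$. The first claim follows from (3) and Jensen's inequality.

Now let $v_1,\dots,v_K$ be independent standard exponential variables. The vector $v/\sum_kv_k$ is uniform on the simplex and independent of $\sum_kv_k$, whose mean is $K$. Since $\varrho$ is homogeneous of degree one,
$$E\varrho(v)=K\int\varrho(\mathfrak p)\,d\mathfrak p.$$
By (3), it suffices to prove that $E\varrho(v)\le40h^2(\pi,\widehat\pi)$.

Put $m_j=\max_{l\ne j}v_l\pi_l$. If $\varrho>0$, then by (5) some $j\in\{k^*,\widehat k\}$ satisfies $\varrho\le2v_je_j$. Both of these indices satisfy $|v_j\pi_j-m_j|\le\varrho$. Therefore
$$
\varrho(v)\le\sum_j2v_je_j\,\mathbf 1\{|v_j\pi_j-m_j|\le2v_je_j\}.\tag{6}
$$
We bound the mean of the $j$-th term in two cases.

If $e_j>\pi_j/4$, then $(\sqrt{\pi_j}+\sqrt{\widehat\pi_j})^2\le2(2\pi_j+e_j)\le18e_j$. The mean is thus at most $2e_j\le36(\sqrt{\pi_j}-\sqrt{\widehat\pi_j})^2$.

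If $e_j\le\pi_j/4$, the indicator confines $v_j$ to the interval $[m_j/(\pi_j+2e_j),\,m_j/(\pi_j-2e_j)]$. The variable $m_j$ is independent of $v_j$, and $ye^{-y}\le4e^{-2}/y$ for $y>0$. The mean is thus at most
$$
8e^{-2}e_j\log\frac{\pi_j+2e_j}{\pi_j-2e_j}\le64e^{-2}\frac{e_j^2}{\pi_j}\le40\big(\sqrt{\pi_j}-\sqrt{\widehat\pi_j}\big)^2.
$$
The last step uses $(\sqrt{\pi_j}+\sqrt{\widehat\pi_j})^2\le\frac92\pi_j$. Summing over $j$ in (6) finishes the proof. ∎

### A.2 Proof of Theorem 2.3

**Lemma A.1.** *For every $k$, $E_k\exp\big(\Omega/(8\Lambda^2T\Delta)\big)\le2d$. The same bound holds for the average of $\Omega$ over the training paths. In particular, $(E_k\Omega^2)^{1/2}\le C_\Lambda T\Delta\log(2d)$.*

*Proof.* Each coordinate of $X_t-X_\eta$ is the sum of a term bounded by $\Lambda\sqrt\Delta$ and a continuous martingale increment $\mathcal M$ with bracket at most $\Lambda^2\Delta$. The latter is sub-Gaussian, so $E_k\exp(\mathcal M^2/(4\Lambda^2\Delta))\le\sqrt2$. Summing over coordinates gives
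$$E_k\exp\big(\xi_t^2/(8\Lambda^2\Delta)\big)\le e^{1/4}\sqrt2\,d\le2d.$$
Jensen's inequality extends this to averages over time and over paths. The moment bound follows by integrating the tail. ∎

*Proof of Theorem 2.3.* Here $C$ depends only on $\Lambda$ and $F$. Since $h^2\le2$, the event in the last term of the theorem contributes at most twice its probability. We therefore fix training data for which $\widehat b_k^i=\widehat b_1^i$ for all $k$ and all $i\notin S$.

**Step 1. Removing the part common to all classes.** Write $\sigma_t=\sigma(X_t)$ and $\sigma_\eta=\sigma(X_\eta)$, and likewise $a_t$ and $a_\eta$. Let $A=\sigma_\eta^{-1}\sigma_t$, and let $\Pi$ be the orthogonal projection onto $\sigma_\eta^{-1}\mathbb R^S$.

If $z$ vanishes on $\overline S$ and $z'\in\mathbb R^S$, then $(\sigma_\eta^{-1}z')\cdot(\sigma_\eta^{-1}z)=z'^\top a_\eta^{-1}z=0$. Hence
$$
\Pi\sigma_\eta^{-1}z=\Pi\sigma_\eta^{-1}z_{\overline S}\qquad\text{for all }z\in\mathbb R^d.\tag{7}
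$$

Put $z_k=\sigma_\eta^{-1}\big(\widehat b_k(X_\eta)-b_1(X_t)\big)$. Substitute $dX=b_1(X_t)\,dt+\sigma_t\,dW$ in the score and complete the square. Up to a term independent of $k$, this gives
$$\widehat F_k=\int z_k\cdot A\,dW-\frac12\int|z_k|^2dt.$$
The difference $z_k-z_1$ lies in the range of $\Pi$, so $(I-\Pi)z_k$ does not depend on $k$. We may therefore replace $z_k$ by $\Pi z_k$, which changes only the common term. Define
$$
u_k=A^\top\Pi z_k,\qquad\widetilde Z_k=\exp\Big(\int u_k\cdot dW-\frac12\int|u_k|^2dt\Big),
$$
$$
R_k=\frac12\int\big(|u_k|^2-|\Pi z_k|^2\big)dt=\frac12\int u_k^\top\sigma_t^{-1}(a_t-a_\eta)\sigma_t^{-\top}u_k\,dt.
$$
Then $\widehat\pi_k$ is proportional to $\widetilde Z_ke^{R_k}$. Set $\widetilde\pi_k=\widetilde Z_k/\sum_j\widetilde Z_j$. By (7), $|u_k|\le C|\overline S|^{1/2}$.

With $y=(b_k-b_1)(X_t)$, identity (7) also gives
$$
\begin{aligned}
u_k-\theta_k={}&A^\top\Pi\sigma_\eta^{-1}\big(\widehat b_k(X_\eta)-b_k(X_t)\big)_{\overline S}+\sigma_t^\top(a_\eta^{-1}-a_t^{-1})y_S\\
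&+(A^\top\Pi\sigma_\eta^{-1}-\sigma_t^{-1})y_{S^c}.
\end{aligned}
$$
By Assumption 2.1, it follows that
$$
V_k:=\int|u_k-\theta_k|^2dt\le C\Big(\sum_{i\in\overline S}\int(\widehat b_k^i-b_k^i)^2(X_\eta)\,dt+|\overline S|\,\Omega+T\sum_{i\notin S}\delta_i^2\Big).\tag{8}
$$

**Step 2. Distance from $\pi$ to $\widetilde\pi$.** Under $P_k$, we have $\log(\widetilde Z_k/Z_k)=\mathcal M_T-V_k/2$, where $\mathcal M$ is a continuous martingale with $\langle\mathcal M\rangle_T=V_k$. Since $E_1Z_k=E_1\widetilde Z_k=1$,
$$
E_1\big(Z_k^{1/2}-\widetilde Z_k^{1/2}\big)^2=2E_k\big[1-e^{\mathcal M_T/2-V_k/4}\big].
$$
Let $\tau=T\wedge\inf\{t:\langle\mathcal M\rangle_t\ge1\}$. Then $E_k\mathcal M_\tau=0$ and $E_k\mathcal M_\tau^2=E_k[1\wedge V_k]$. On $\{V_k<1\}$ we have $\tau=T$, and there we use $1-e^x\le-x$. This yields
$$
\begin{aligned}
E_k\big[1-e^{\mathcal M_T/2-V_k/4}\big]&\le E_k\big[(\tfrac14V_k-\tfrac12\mathcal M_\tau)\mathbf 1_{V_k<1}\big]+P_k(V_k\ge1)\\
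&\le E_k[1\wedge V_k]+\tfrac12E_k[\mathcal M_\tau\mathbf 1_{V_k\ge1}]\le\tfrac32E_k[1\wedge V_k],
\end{aligned}
$$
by Cauchy–Schwarz in the last step.

Nonzero vectors $x,x'$ satisfy
$$
\Big|\frac x{|x|}-\frac{x'}{|x'|}\Big|\le\frac{2|x-x'|}{|x|}.\tag{9}
$$
Apply this with $x_k=Z_k^{1/2}$ and $x'_k=\widetilde Z_k^{1/2}$. Since $d\mu/dP_1=|x|^2/K$, we obtain
$$
\int h^2(\pi,\widetilde\pi)\,d\mu\le\frac{12}K\sum_kE_k[1\wedge V_k].\tag{10}
$$

**Step 3. Distance from $\widetilde\pi$ to $\widehat\pi$.** Fix a class $j$ and put $V'_k=\int|u_k-u_j|^2dt$. The matrix in the formula for $R_k$ is symmetric and has operator norm at most $C\xi_t$. Hence
$$|R_k-R_j|\le\kappa\sqrt{V'_k},\qquad\text{where }\kappa^2=C|\overline S|\,\Omega.$$
Apply (9) with $x_k=\widetilde\pi_k^{1/2}$ and $x'_k=x_ke^{(R_k-R_j)/2}$. Using $4(e^{y/2}-1)^2\le y^2e^{|y|}$, we get
$$
h^2(\widetilde\pi,\widehat\pi)\le\sum_k\widetilde\pi_k\,\kappa^2V'_k\exp\big(\kappa\sqrt{V'_k}\big).
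$$
Let $\ell=32\log(eK)$ and $\Xi=\sum_k\widetilde\pi_ke^{V'_k/\ell}\ge1$. Then
$$
h^2(\widetilde\pi,\widehat\pi)\le2\kappa^2\ell\,\Xi.\tag{11}
$$
Indeed, if $\kappa^2\ell\le1$, this follows from $ye^{\sqrt y}\le2e^y$ with $y=V'_k/\ell$. Otherwise it follows from $h^2\le2$.

It remains to control $\Xi$. Under $P_j$, there is a continuous martingale $\mathcal M'$ with terminal bracket $V'_k$ such that
$$
\log\frac{\widetilde Z_k}{\widetilde Z_j}=\mathcal M'_T-\frac{V'_k}2+\int(u_k-u_j)\cdot(\theta_j-u_j)\,dt.
$$
On $\{V_j\le1\}$, the integral is at most $\sqrt{V'_k}\le V'_k/8+2$. Also $\widetilde\pi_k\le1\wedge(\widetilde Z_k/\widetilde Z_j)\le(\widetilde Z_k/\widetilde Z_j)^{1/2}$. Therefore
$$
E_j\big[\widetilde\pi_ke^{V'_k/16}\mathbf 1_{V_j\le1}\big]\le e\,E_j\,e^{\mathcal M'_T/2-V'_k/8}\le e.
$$
By Jensen's inequality, $\Xi^{\ell/16}\le\sum_k\widetilde\pi_ke^{V'_k/16}$. Since $\ell/16\ge2$, it follows that
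$$\big(E_j[\Xi^2\mathbf 1_{V_j\le1}]\big)^{1/2}\le(eK)^{16/\ell}=\sqrt e.$$
Now (11), Cauchy–Schwarz and Lemma A.1 give
$$
E_jh^2(\widetilde\pi,\widehat\pi)\le2E_j[1\wedge V_j]+C|\overline S|\,T\Delta\log(2d)\log(2K).\tag{12}
$$

Average (12) over $j$, and combine it with (10) through $h^2(\pi,\widehat\pi)\le2h^2(\pi,\widetilde\pi)+2h^2(\widetilde\pi,\widehat\pi)$. Bound $E_k[1\wedge V_k]$ using (8), the subadditivity of $y\mapsto1\wedge y$ and Lemma A.1. Taking the expectation over the training data proves the theorem. ∎

### A.3 Proofs of Theorem 2.5 and Corollary 2.6

We use two results of Schmidt-Hieber (2020) on networks with $p_0$ inputs, parameters in $[-1,1]$, depth $L$ and sparsity $s$. Both refer to the supremum norm on $[0,1]^{p_0}$.

- *Approximation* (proof of Theorem 1 there). There are constants $c_0,C_0$, depending only on the parameters of $\mathcal G$, including $p_0$, with the following property. Suppose that $F\ge\widetilde K\vee1$, $L\ge c_0\log\nu$, all hidden widths are at least $c_0\nu\phi_\nu$, and $s\ge c_0\nu\phi_\nu L$. Then every $f\in\mathcal G$ is within squared distance $C_0\phi_\nu$ of such a network bounded by $F$.
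- *Entropy* (Lemma 5 there and the remark after it). Whatever the widths, the logarithm of the $\epsilon$-covering number is at most $(s+1)\log\big(2^{2L+5}\epsilon^{-1}(L+1)p_0^2s^{2L}\big)$.

**Lemma A.2.** *The constant $c_0$ can be chosen independently of $d$ so that, under Assumption 2.4, the following hold.*

*(i) Each $b_k^i$ is within squared supremum distance $\mathfrak C\phi_\nu$ of an element of $\mathcal F$.*

*(ii) There is $H$ with $1\le H\le\mathfrak C\nu w$ such that, for every $j\ge0$, $\mathcal F$ contains a $2^{-j}\nu^{-1/2}$-net with at most $e^{H(1+j)}$ elements.*

*Proof.* A function in $\mathcal G$ depends on at most $d\wedge d_1t_0$ variables. Apply the approximation result in those variables, and give the other inputs zero weight. This proves (i) with constants free of $d$.

A network in $\mathcal F$ reads at most $J'=J\wedge s\wedge d$ inputs, which can be chosen in at most $d^{J'}$ ways. For each choice, apply the entropy bound with $p_0=J'$, halving the radius so that the centres can be moved into $\mathcal F$. Since $L+\log s\le\mathfrak C\log\nu$, we may take $H=\mathfrak C\big(s\log^2\nu+J'\log(2d)\big)$. This is at most $\mathfrak C\nu w$. ∎

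Fix a coordinate $i$. For $f=(f_1,\dots,f_K)\in\mathcal F^K$, write $e_k=f_k-b_k^i$. Let $\sum^*$ denote summation over the $N$ training paths, with $k$ the label of the path. Define
$$
\mathsf A(f)=\sum\nolimits^*\int e_k(X_\eta)^2dt,\qquad\mathsf P(f)=n\sum_kE_k\Big[1\wedge\int e_k(X_\eta)^2dt\Big],
$$
$$
\mathsf L(f)=\nu\sum_k\big(\mathcal Q_k^i(f_k)-\mathcal Q_k^i(b_k^i)\big).
$$
The truncation in $\mathsf P$ is what makes the next lemma uniform in $T$ without a mixing assumption.

**Lemma A.3.** *For $x>0$, put $y_x=KH+x+K\nu\Delta(\log(2d)+x)$. With probability at least $1-6e^{-x}$, every $f\in\mathcal F^K$ satisfies*
$$
|\mathsf L(f)-\mathsf A(f)|\le\tfrac12\mathsf A(f)+C_\Lambda y_x,\qquad\mathsf P(f)\le8\mathsf A(f)+C_\Lambda y_x.
$$

*Proof.* Expanding the squares gives $\mathsf L=\mathsf A-2\mathsf I-2\mathsf M$, where
$$
\mathsf I(f)=\sum\nolimits^*\int e_k(X_\eta)\big(b_k^i(X_t)-b_k^i(X_\eta)\big)dt,\qquad\mathsf M(f)=\sum\nolimits^*\int e_k(X_\eta)\,(\sigma(X_t)\,dB_t)^i.
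$$
By Cauchy–Schwarz, $2|\mathsf I|\le\mathsf A/4+4\Lambda^2\sum^*\Omega$. By Lemma A.1, $\sum^*\Omega\le8\Lambda^2K\nu\Delta(\log(2d)+x)$ with probability at least $1-e^{-x}$.

Equip $\mathcal F^K$ with the norm $\max_k\|f_k\|_{\sup}$. Let $\mathcal N_j\subset\mathcal F^K$ be a net of radius $\epsilon_j=2^{-j}\nu^{-1/2}$ with at most $e^{KH(1+j)}$ elements.

*The coarsest net.* The variable $\mathsf M(f)$ is the terminal value of a continuous martingale with bracket at most $\Lambda^2\mathsf A(f)$. Use its exponential supermartingales with parameters $\pm1/(8\Lambda^2)$ and a union bound. With probability at least $1-2e^{-x}$,
$$
|\mathsf M(f^\circ)|\le\tfrac1{16}\mathsf A(f^\circ)+8\Lambda^2(KH+x)\qquad\text{for all }f^\circ\in\mathcal N_0.\tag{13}
$$
A variable $U\in[0,1]$ satisfies $Ee^{-U}\le e^{-EU/2}$. Apply this to the $N$ independent variables $1\wedge\int e_k(X_\eta)^2dt$. With probability at least $1-e^{-x}$,
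$$
\mathsf P(f^\circ)\le2\mathsf A(f^\circ)+2(KH+x)\qquad\text{for all }f^\circ\in\mathcal N_0.\tag{14}
$$

*Chaining.* Let $f\in\mathcal N_j$ and $f'\in\mathcal N_{j-1}$ be at distance at most $3\epsilon_j$. The bracket of $\mathsf M(f)-\mathsf M(f')$ is at most $9\Lambda^2K4^{-j}$. With probability at least $1-2e^{-x}$, all such pairs, for all $j\ge1$, therefore satisfy
$$
|\mathsf M(f)-\mathsf M(f')|\le3\Lambda2^{-j}\sqrt{2K\big(2KH(1+j)+x+j\big)}.
$$
The map $\mathsf M$ is affine in finitely many values of $f$, so it is continuous. Let $f\in\mathcal F^K$, and let $f^\circ$ be a nearest point of $\mathcal N_0$. Summing along the nearest points to $f$ in the successive nets gives
$$|\mathsf M(f)-\mathsf M(f^\circ)|\le C_\Lambda\sqrt{K(KH+x)}\le C_\Lambda(KH+x).$$

Finally, $NT\epsilon_0^2=K$. Hence $\mathsf A(f^\circ)\le2\mathsf A(f)+2K$ and $\mathsf P(f)\le2\mathsf P(f^\circ)+2K$. With (13), we get $2|\mathsf M(f)|\le\mathsf A(f)/4+C_\Lambda y_x$, which proves the first inequality. With (14), we get the second. ∎

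*Proof of Theorem 2.5.*

**Step 1. Estimation error.** Fix $i$. Write $\widehat f=(\widehat f_k^i)_{k\in\mathcal Y}$, $\widehat b^i=(\widehat b_k^i)_{k\in\mathcal Y}$ and $\overline\Psi=K^{-1}\sum_{k\in\mathcal Y}\Psi_k^i$. In case (a), set $\lambda=0$ for this step.

Let $f^*=(f_1^*,\dots,f_K^*)$ consist of the approximants from Lemma A.2, so that $\mathsf A(f^*)\le\mathfrak CK\nu\phi_\nu$. Whether or not coordinate $i$ is pooled,
$$
\mathsf L(\widehat b^i)\le\mathsf L(\widehat f)+K\nu\lambda\le\mathsf L(f^*)+K\nu(\overline\Psi+\lambda).
$$
We have $y_x\le\mathfrak CK\nu w(1+x)$ and $K\nu=NT$. By Lemma A.3, with probability at least $1-6e^{-x}$,
$$
N^{-1}\mathsf P(\widehat b^i)\le\mathfrak CT\big(\overline\Psi+\lambda+w(1+x)\big).
$$
Since $\mathcal E_i=N^{-1}\mathbb E\,\mathsf P(\widehat b^i)$, integrating the tail gives
$$
\mathcal E_i\le\mathfrak CT(w+\lambda).\tag{15}
$$
In case (a), Theorem 2.3 with $S=\{1,\dots,d\}$ now yields $\mathcal H\le\mathfrak C\,dTw$.

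**Step 2. Coordinates outside $S_\nu$ are pooled.** Consider case (b), and let $i\notin S_\nu$. Since $\delta_i^2\le\phi_\nu$, the constant tuple $(f_1^*,\dots,f_1^*)$ has $\mathsf A\le\mathfrak CK\nu\phi_\nu$. On the event of Lemma A.3,
$$
\mathsf L(\widehat f_0^i,\dots,\widehat f_0^i)\le\mathsf L(f_1^*,\dots,f_1^*)+K\nu\Psi_0^i\le\mathfrak C(K\nu w+y_x),\qquad\mathsf L(\widehat f)\ge-\mathfrak Cy_x.
$$
Moreover, $K\nu G_i=\mathsf L(\widehat f_0^i,\dots,\widehat f_0^i)-\mathsf L(\widehat f)$.

Take $x=\log(d\nu)$, for which $y_x\le\mathfrak CK\nu(w+\Delta\log\nu)$. If $\mathfrak C_0$ is large enough, then $G_i\le\lambda$ on this event. By a union bound, all coordinates outside $S_\nu$ are pooled, except with probability at most $6/\nu\le6\Lambda T\lambda$.

**Step 3. Conclusion.** In case (b), apply Theorem 2.3 with $S=S_\nu$. By (15), Step 2 and $\phi_\nu\le w\le\lambda$,
$$
\mathcal H\le\mathfrak CT\Big(|\overline{S_\nu}|\,\lambda+\sum_{i\notin S_\nu}\delta_i^2+\lambda\Big)\le\mathfrak C\,d_*T\lambda.
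$$
In both cases, Proposition 2.2 gives (4). The last assertion is Markov's inequality. ∎

*Proof of Corollary 2.6.* For fixed $d,K,T$, we have $r=O(\phi_N\log^3N)$, which gives the first two claims. Along $N=K2^j$, the function
$$\mathfrak p\mapsto\sum_j\frac{\operatorname{Ex}_{\mathfrak p}(\widehat g_{\mathfrak p})}{j^2\,\phi_N\log^3N}$$
is therefore integrable. Its terms tend to zero for almost every $\mathfrak p$, and $j\asymp\log N$. ∎

### A.4 Proof of Theorem 2.7

We reserve coordinate $1$ for a constant drift. Among the other coordinates we choose two disjoint sets, called *responses* and *covariates*. Consider a finite family of smooth periodic maps $f_\omega:\mathbb R^d\to\mathbb R^d$ such that:

- $f_\omega$ depends only on the covariates and has nonzero entries only at the responses;
- $|f_\omega(x)|$ does not depend on $\omega$;
- $T|f_\omega(x)|^2\le r_0\le1$ for all $x$.

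For $\rho\in\{0,1\}$, and with $\mathbf e_1$ the first basis vector, set
$$
b_1^\omega=-b_2^\omega=f_\omega+\rho T^{-1/2}\mathbf e_1.\tag{16}
$$
In every such model the covariates are driftless, so modulo $1$ they are uniform at each time. Let $\|\cdot\|_2$ be the norm of $L^2([0,1]^d)$. By Girsanov's theorem, the laws of the continuously observed training data satisfy
$$
\mathrm{KL}(\omega,\omega')=\nu\|f_\omega-f_{\omega'}\|_2^2.\tag{17}
$$

**Lemma A.4.** *Let $\omega$ be uniformly distributed. Suppose that every randomized estimator $\omega'$ based on the training data satisfies*
$$T\,E\|f_\omega-f_{\omega'}\|_2^2\ge c_2r_0.\tag{18}$$
*Then, for a universal $c>0$, the mean excess risk of any classifier is at least:*

- *$c\,c_2\sqrt{r_0}$, if $\rho=0$ and $\mathfrak p_1=\frac12$;*
- *$c\,c_2r_0$, if $\rho=1$ and $\mathfrak p_1\in[\frac14,\frac34]$.*

*Proof.* Let $Q$ be the law of the driftless process. The two class densities with respect to $Q$ are $\exp(\pm U_\omega-V/2)$, where $U_\omega=\int b_1^\omega(X_t)\cdot dX_t$. Here $V=\int|b_1^\omega(X_t)|^2dt$ is at most $2$ and does not depend on $\omega$.

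Put $\tau=\frac12\log(\mathfrak p_2/\mathfrak p_1)\in[-1,1]$. The Bayes rule is determined by the sign of $U_\omega-\tau$. Given the training data, the excess risk is the $Q$-integral of
$$2\sqrt{\mathfrak p_1\mathfrak p_2}\,e^{-V/2}\,|\sinh(U_\omega-\tau)|\ge c\,|U_\omega-\tau|$$
over the set where the classifier disagrees with this rule.

Given the training data, draw $\omega'$ from the posterior of $\omega$, independently of $\omega$. The mean excess risk is the same for $\omega$ and for $\omega'$. Put $U^\pm=(U_\omega\pm U_{\omega'})/2$.

If $|U^-|>|U^+-\tau|$, the two Bayes rules disagree, so the classifier disagrees with one of them. In that case
$$\min\big(|U_\omega-\tau|,|U_{\omega'}-\tau|\big)=|U^-|-|U^+-\tau|.$$
The mean excess risk is therefore at least
$$
c\,E\,E_Q\big(|U^-|-|U^+-\tau|\big)_+.\tag{19}
$$

Condition on $\omega$, $\omega'$ and the covariate coordinates of the new path. Under $Q$, the pair $(U^+,U^-)$ is then centred Gaussian. Its components are independent, because $|b_1^\omega|=|b_1^{\omega'}|$. Their variances satisfy
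$$
v^+\in[\rho,\rho+r_0],\qquad v^-=\tfrac14\int|f_\omega-f_{\omega'}|^2(X_t)\,dt\le r_0.
$$
By (18), the mean of $v^-$ is at least $c_2r_0/4$.

Let $\mathsf g,\mathsf g'$ be independent standard normal variables, and let $v\in[0,1]$ and $v'\in[1,2]$. The density of $\sqrt{v'}\,\mathsf g'-\tau$ is bounded below on $[-1,1]$ by a universal positive constant. Hence
$$
E\big(\sqrt v\,|\mathsf g|-|\sqrt{v'}\,\mathsf g'-\tau|\big)_+\ge c\,E\min(v\mathsf g^2,1)\ge c'v.\tag{20}
$$

If $\rho=1$, (20) bounds the conditional expectation in (19) below by $c'v^-$. If $\rho=0$ and $\tau=0$, increasing $v^+$ to $r_0$ can only decrease that expectation. Rescaling by $\sqrt{r_0}$ in (20) then gives the lower bound $c'v^-/\sqrt{r_0}$. Averaging over $v^-$ proves both claims. ∎

*Proof of Theorem 2.7.* We construct one family for each term of $r^*$. Below, $c_3\le1/3$ is a small positive constant depending only on $\mathbf t$ and $\boldsymbol\beta$.

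**Step 1. The term $DT\phi_\nu$.** Let $j_*$ attain the maximum in $\phi_\nu$, and write $t=t_{j_*}$ and $\beta=\beta_{j_*}=\beta_{j_*}^*$. Use $t$ covariates and
$$D_1=\min(D-1,\,d-t-1)\ge D/(t+2)$$
responses.

Fix a nonzero smooth function $\zeta$ with compact support in $(0,1)^t$ and $0\le\zeta\le1$. Put $m=\lceil\nu^{1/(2\beta+t)}\rceil$. Let $\zeta_1,\dots,\zeta_{m^t}$ be copies of $\zeta$ rescaled to the grid cubes of side $1/m$, extended periodically. For each response $i$, set
$$
f_\omega^i=\alpha\sum_l\omega_{il}\zeta_l,\qquad\omega_{il}\in\{-1,1\},\qquad\alpha=\min\big(c_3m^{-\beta},(D_1T)^{-1/2}\big).
$$
The supports of the $\zeta_l$ are disjoint, so $|f_\omega|$ does not depend on $\omega$. We may take $r_0=D_1T\alpha^2\ge c\,(1\wedge DT\phi_\nu)$.

For small $c_3$, each $f_\omega^i$ has $\beta$-Hölder norm at most $1$. Since $\beta\ge1$, its Lipschitz constant is also at most $1$. To write it as an element of $\mathcal G$, let the layers before $j_*$ pass on the $t$ covariates, let layer $j_*$ compute the sum, and let the later layers pass on their first coordinate. Coordinate maps on $[-1,1]$ have Hölder norm at most $2\le\widetilde K$. The same applies to $-f_\omega^i$ and to constants in $[-1,1]$. Thus the pairs (16) belong to $\mathcal B(D)$.

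By (17), changing one sign gives a divergence of at most $4\nu\alpha^2m^{-t}\le4c_3^2\le1/2$. By Pinsker's inequality, any estimator gets each sign wrong with probability at least $1/4$. Each wrong sign contributes $4\alpha^2m^{-t}\|\zeta\|_2^2$ to the squared distance. Hence (18) holds with $c_2=\|\zeta\|_2^2$.

**Step 2. The term $DT\nu^{-1}\log d$.** If $d<8$, then $\nu^{-1}\log d\le2\phi_\nu$ and Step 1 suffices. Otherwise use $d'=\lfloor d/2\rfloor\ge4$ covariates and
$$D_2=\Big\lfloor\frac{\min(D,\,d-d')-1}2\Big\rfloor\ge\frac D8$$
pairs of responses, where $\lfloor\cdot\rfloor$ is the integer part.

For each pair $i$, let $\omega_i$ be the index of a covariate. Give this pair the drift
$$
\alpha\big(\cos2\pi x_{\omega_i},\ \sin2\pi x_{\omega_i}\big),\qquad\alpha^2=\min\Big(c_3^2,\ \frac{\log d'}{8\nu},\ \frac1{D_2T}\Big).
$$
For small $c_3$, the pairs (16) belong to $\mathcal B(D)$, with layer $0$ computing the trigonometric function. We have $|f_\omega|^2=D_2\alpha^2$. Since $T\ge1$, we may take $r_0=D_2T\alpha^2\ge c\,(1\wedge DT\nu^{-1}\log d)$.

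Changing one index gives squared distance $2\alpha^2$. By (17), the corresponding divergence is at most $\frac14\log d'$. Apply Fano's inequality conditionally on the other indices. Any estimator gets $\omega_i$ wrong with probability at least
$$1-\frac{\frac14\log d'+\log2}{\log d'}\ge\frac14.$$
Hence (18) holds with $c_2=1/2$.

**Step 3. Conclusion.** Choose the family with the larger $r_0$, so that $r_0\ge c\,r^*$. Lemma A.4 with $\rho=0$ proves (a). With $\rho=1$ it proves the first assertion of (b), since the family does not depend on the prior. Integrating over $\mathfrak p_1\in[\frac14,\frac34]$ proves the second assertion. ∎
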